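# EMPIRICAL DISCREPANCIES AND CLUSTERED SAMPLES

Claude

*Autonomous unpublished manuscript*

*Abstract.* Steele showed that, for a class of sets and a stationary ergodic sample, the discrepancy, the logarithm of the number of traces, and the size of the largest shattered subsample have almost sure linear growth rates $D,V,K$, and that for independent samples these rates vanish together. A short proof is given under the measurability assumptions on which the original proof rests. It uses neither Sauer's lemma nor any exponential inequality. When the sample is independent and the trace of the class depends measurably on it, the same argument gives $V=K$ (logarithms to base 2) and the sharp bounds $K/2\le D\le K$.

*Key words and phrases.* Empirical distribution, shattering, entropy, finite partitions, subadditive processes.

## 1. Introduction

Let $X_1,X_2,\dots$ be a stationary sequence in $R^d$ with common distribution $F$, and let $S$ be a nonempty class of measurable sets. The discrepancy of the first $n$ observations is

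$$D_n=\sup_{A\in S}\Big|\sum_{i=1}^n 1_A(X_i)-nF(A)\Big|. \tag{1.1}$$

Steele [11, Theorem 4.2] compared $D_n$ with the number $\Delta_n$ of subsets which $S$ cuts from the sample, and with the size $k_n$ of the largest shattered subsample. For ergodic sequences, $D_n/n$, $(\log\Delta_n)/n$ and $k_n/n$ converge to constants $D$, $V$ and $K$. For independent sequences, if one constant is zero then all are. Our purpose is to give a simpler proof of this theorem.

The original proof quotes Kingman [9], Sauer [10], and Vapnik and Chervonenkis [15]. The shortest proof known to us is assembled from the standard tools found in [3, 4, 7]. It passes from $K=0$ to $V=0$ by Sauer's lemma and an estimate of binomial sums. It then passes to $D=0$ by symmetrization, Hoeffding's inequality, and a union bound over traces. A random sign argument closes the circle.

We replace both of the first two passages by one observation. Draw the sample in small clusters. Moving each point within its cluster will probably not change the patterns which $S$ realizes, because a measurable function is nearly constant on most small boxes. So if a *single* set of $S$ splits certain clusters, representatives of those clusters are shattered. The bounds $D\le K$ and $V\le K$ then take a few lines each. Unlike the standard route, the argument gives no rate of convergence.

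Several earlier ideas should be acknowledged. Cells of a partition which are split by a set were studied by Gaenssler and Stute [6]. The work closest in spirit to ours is that of Adams and Nobel [1] and van Handel [14], who use weak limits to turn split cells into Boolean independent families, in the study of VC classes and universal Glivenko–Cantelli classes. For nonatomic $F$, Talagrand [13] characterized the failure of uniform convergence by a set of positive measure whose samples are almost surely shattered. Chervonenkis [2] obtained such a set of measure $V$, so the identity $V=K$ already follows from his theorem. None of these results is used here.

Two steps of our proof are known arguments, which we include in full. The existence of the limits is proved by the covering method of Katznelson and Weiss [8] and Steele [12]. The lower bound for $D$ is the usual random sign argument (compare [7]).

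Section 2 fixes notation, and Section 3 proves the lemma on clusters. The main result is Theorem 4.1. The last section deals with the weaker of our two measurability conditions.

## 2. Traces and entropies

The *trace* of $S$ on $x=(x_1,\dots,x_n)$ is the set of patterns

$$T(x)=\{(1_A(x_1),\dots,1_A(x_n)):A\in S\}\subset\{0,1\}^n .$$

An index set $I$ is *shattered* in $x$ if every element of $\{0,1\}^I$ is the restriction of a pattern in $T(x)$. This forces the $x_i$, $i\in I$, to be distinct. Let $k(x)$ be the largest size of such an $I$, let $\Delta(x)=|T(x)|$, and let $D(x)$ be the discrepancy (1.1) of $x$. Write $k_n,\Delta_n,D_n$ for the values at $(X_1,\dots,X_n)$. With logarithms to base 2, put

$$D=\liminf \frac{ED_n}{n},\qquad V=\liminf \frac{E\log\Delta_n}{n},\qquad K=\liminf \frac{Ek_n}{n}.$$

Throughout, $D_n,\Delta_n,k_n$ are assumed to be measurable functions of the sample, its law being completed. For independent samples we use one of two further conditions.

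**(T)** For each $n$, the finite-valued map $T$ is $F^n$-measurable.

**(W)** For each $n$, the two-sample discrepancy $\rho(x;y)=\max_{A\in S}\big|\sum_{i\le n}(1_A(x_i)-1_A(y_i))\big|$ is $F^{2n}$-measurable.

Condition (T) implies (W). It holds for countable classes, and for the polynomial regions, convex sets and lower layers treated in [11]. Condition (W) is assumed in the theorem of [15] which Steele's proof invokes, and Section 5 shows why it cannot simply be omitted.

We use two standard facts. The first is Birkhoff's theorem: for a stationary ergodic sequence, the frequency of the shifts at which a given event occurs tends almost surely to its probability. The second is that a measurable set in a product probability space can be approximated in measure by finite unions of measurable rectangles.

Apply the second fact to the level sets of a finite-valued $F^m$-measurable map $U$, and take the partition generated by the sides of the rectangles. This gives:

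(2.1) *For each $\delta>0$ there are a finite Borel partition $\pi$ of $R^d$ and a map $U'$, constant on every product of $m$ cells of $\pi$, such that $F^m(U\ne U')\le\delta$.*

## 3. Clustered samples

In this section $K$ refers to independent sampling from $F$. Given a finite partition $\pi$, ignore its null cells and write $F_C=F(\,\cdot\mid C)$ for the others.

For $r\ge2$, a *clustered sample* is a sequence of independent rows $(X_{i1},\dots,X_{ir})$ formed as follows. A cell $C_i$ is chosen with $P(C_i=C)=F(C)$, and then the $r$ entries are drawn independently from $F_{C_i}$. Each entry has law $F$, so any fixed choice of one entry per row is an ordinary independent sample. A set $A$ *splits* a row if it contains some, but not all, of its entries.

**LEMMA 3.1.** *Assume (T), and let $r\ge2$ and $\varepsilon>0$. There are a finite partition $\pi$ and measurable functions $B_n$ of the first $n$ rows of the clustered sample, such that no $A\in S$ splits more than $B_n$ of these rows, and*

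$$\limsup_{n\to\infty} EB_n/n\le K+2\varepsilon. \tag{3.1}$$

PROOF. Fix $m$ with $Ek_m\le(K+\varepsilon)m$. Apply (2.1) to the trace $T$ on $m$ points, with $\delta=\varepsilon r^{-m}$, to obtain $\pi$ and $T'$.

A block of $m$ rows has $r^m$ *transversals*, each formed by taking one entry from every row. Call the block *regular* if they all have the same trace. Each transversal has law $F^m$, and all lie in the same product of cells, on which $T'$ is constant. Hence the block is irregular with probability at most $r^m\delta=\varepsilon$.

Suppose that the block is regular and that $A\in S$ splits the rows indexed by $I$. Given $\sigma\in\{0,1\}^I$, we can choose a transversal whose entry in row $i$ has $1_A=\sigma_i$, for each $i\in I$. So $\sigma$ is the restriction of a pattern in the trace of that transversal, which is also the trace of the first column. Thus $I$ is shattered in the first column.

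It follows that, regular or not, the block has at most

$$\beta=k(\text{first column})+m\,1_{\{\text{block irregular}\}}$$

rows split by any one member of $S$, and $E\beta\le(K+2\varepsilon)m$. Cut the first $n$ rows into $\lfloor n/m\rfloor$ blocks and fewer than $m$ leftover rows. Let $B_n$ be $m$ plus the sum of the $\beta$'s of these blocks. ∎

## 4. The three time constants

**THEOREM 4.1.** *Let $X_1,X_2,\dots$ be stationary and ergodic, with $D_n,\Delta_n,k_n$ measurable.*

(a) *Almost surely and in mean,*
$$D_n/n\to D,\qquad (\log\Delta_n)/n\to V,\qquad k_n/n\to K.$$

(b) *If the $X_i$ are independent and (W) holds, then $D,V,K$ are all zero or all positive.*

(c) *If the $X_i$ are independent and (T) holds, then $V=K$ and $K/2\le D\le K$.*

Parts (a) and (b) are Steele's theorem. We prove (a) and (c) now, which also gives (b) under (T). The small change needed under (W) is made in Section 5.

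PROOF OF (a). Let $Y_{st}$ be any one of the functions $D(\cdot)$, $\log\Delta(\cdot)$, $k(\cdot)$, evaluated at $(X_{s+1},\dots,X_t)$. Then

$$0\le Y_{st}\le t-s,\qquad Y_{su}\le Y_{st}+Y_{tu}\quad(s<t<u).$$

The last inequality holds, respectively, by the triangle inequality, because a pattern is determined by its two parts, and because subsets of shattered sets are shattered.

Since $Y_{0n}\le1+Y_{1n}$, the variable $\liminf Y_{0n}/n$ is at most its own shift. The two have the same law, so they agree almost surely. By ergodicity they equal a constant $c$.

Fix $\varepsilon>0$ and $N$. Call $s$ *bad* if $Y_{s,s+l}>(c+\varepsilon)l$ for all $1\le l\le N$. The probability $p_N$ of this event does not depend on $s$, and $p_N\to0$ as $N\to\infty$.

Walk from $0$ towards $n$. From a bad $s$ take a step of length one. From any other $s$ take a step of length $l\le N$ with $Y_{s,s+l}\le(c+\varepsilon)l$. Stop when the next step would pass $n$. Subadditivity gives

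$$Y_{0n}\le(c+\varepsilon)n+\#\{s<n:s\text{ is bad}\}+N .$$

By Birkhoff's theorem, $\limsup Y_{0n}/n\le c+\varepsilon+p_N$ almost surely. Hence $Y_{0n}/n\to c$ almost surely. Bounded convergence gives convergence in mean and identifies $c$. ∎

PROOF OF (c). Since $2^{k_n}\le\Delta_n$, we have $K\le V$. Three inequalities remain. For the first two, take the clustered sample of Lemma 3.1, and let $N_C(n)$ count the $i\le n$ with $C_i=C$. By the law of large numbers,

$$\sum_{C}E|N_C(n)-nF(C)|=o(n). \tag{4.1}$$

*The inequality $D\le K$.* We use the second column as a local version of the ghost sample of [15]. Let $E'$ denote integration over the other columns with the first held fixed. Then $E'1_A(X_{i2})=F_{C_i}(A)$, so for every $A\in S$,

$$\sum_{i\le n}1_A(X_{i1})-nF(A)=E'\sum_{i\le n}\big(1_A(X_{i1})-1_A(X_{i2})\big)+\sum_C\big(N_C(n)-nF(C)\big)F_C(A).$$

Only rows split by $A$ contribute to the first sum on the right. Therefore

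$$D(X_{11},\dots,X_{n1})\le E'B_n+\sum_C|N_C(n)-nF(C)|.$$

Taking expectations and using (3.1) and (4.1), we get $D\le K+2\varepsilon$. Let $\varepsilon\to0$.

*The inequality $V\le K$.* A pattern on the first $n$ rows is specified by saying whether each row is inside $A$, outside $A$, or split, and then giving the pattern on the split rows. So these rows carry at most $3^n2^{rB_n}$ patterns.

To compare them with an ordinary sample, give each cell $C$ an infinite list of independent points of law $F_C$, the lists being independent of each other and of the $C_i$. Taking the next $r$ unused points from list $C_i$ at step $i$ produces the clustered sample. Starting afresh and taking one point at each step produces an independent sample $X_1,X_2,\dots$ from $F$.

The first $n$ rows use the first $rN_C(n)$ points of list $C$, while $X_1,\dots,X_{rn}$ use the first $N_C(rn)$. An extra point at most doubles the number of patterns, so

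$$\log\Delta_{rn}\le n\log3+rB_n+\sum_C|N_C(rn)-rN_C(n)|.$$

By (4.1), the last sum has expectation $o(n)$. Taking expectations and dividing by $rn$ gives $V\le r^{-1}\log 3+K+2\varepsilon$. Here $r$ and $\varepsilon$ are arbitrary.

*The inequality $K\le2D$.* Fix $x=(x_1,\dots,x_n)$ and a shattered $I$ of size $k(x)$. Independent fair signs $e_1,\dots,e_n$ divide $x$ into subsamples $x^+$ and $x^-$. Choose $A\in S$, depending only on the signs in $I$, so that for $i\in I$ we have $x_i\in A$ exactly when $e_i=1$. Then $e_i1_A(x_i)$ has mean $1/2$ for $i\in I$ and mean $0$ for $i\notin I$. Also

$$\sum_i e_i1_A(x_i)\le D(x^+)+D(x^-)+\Big|\sum_i e_i\Big|.$$

Averaging over the signs gives

$$k(x)/2\le E_e\big[D(x^+)+D(x^-)\big]+\sqrt n .$$

By (a), for each $\varepsilon>0$ there is a constant $a$ with $ED_j\le(D+\varepsilon)j+a$ for all $j\ge0$. The sizes of $x^+$ and $x^-$ sum to $n$, so integration with respect to $F^n$ yields

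$$Ek_n/2\le(D+\varepsilon)n+2a+\sqrt n .$$

Thus $K\le2D$. ∎

Both bounds on $D$ are attained when $F$ is uniform on $[0,1]$. The class of all Borel sets has $D=K=1$. The class of Borel sets of measure $1/2$ has $K=1$ and $D=1/2$.

## 5. The weaker measurability condition

Condition (T) entered the proof only through Lemma 3.1. Under (W) the lemma persists with a different constant.

**LEMMA 5.1.** *Under (W), the conclusion of Lemma 3.1 holds with $4K+6\varepsilon$ in place of $K+2\varepsilon$.*

PROOF. Choose $m\ge3/\varepsilon$ with $Ek_m\le(K+\varepsilon)m$. Repeat the proof of Lemma 3.1, replacing $T(x)$ by the list of values $\rho(x_J;x_{J'})$, where $J,J'$ range over disjoint subsets of $\{1,\dots,m\}$ of equal size. This list is measurable and finite-valued. A block is now regular if the list is the same on all its transversals, which again fails with probability at most $\varepsilon$.

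Let $k$ be the size of the largest shattered set in the first column of a regular block. We claim that no $A\in S$ splits $4(k+1)$ rows of the block. If one does, divide these rows into four groups of size $k+1$. The first two groups are not shattered in the first column, so they have patterns $\sigma_1,\sigma_2$ which $S$ does not realize there. On the four groups put

$$\tau=(\sigma_1,\;1-\sigma_2,\;1-\sigma_1,\;\sigma_2).$$

Neither $\tau$ nor $1-\tau$ is realized in the first column. The sets $J=\{\tau=1\}$ and $J'=\{\tau=0\}$ have equal size, so $\rho(x_J;x_{J'})<|J|$ in that column. But $A$ realizes $\tau$ on some transversal, and there $\rho(x_J;x_{J'})=|J|$. This contradicts regularity.

We may therefore take $\beta=4k+3+m1_{\{\text{block irregular}\}}$, which has $E\beta\le(4K+6\varepsilon)m$, and define $B_n$ as before. ∎

With this lemma, the proof of (c) gives $K\le V\le4K$ and $K/2\le D\le4K$. This proves (b) and completes the proof of Theorem 4.1.

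Finally, an example of Durst and Dudley [5] shows that one cannot prove (b) from the measurability of $D_n,\Delta_n,k_n$ alone. Assume the continuum hypothesis, and well-order $[0,1]$ so that all proper initial segments are countable. Let $S$ consist of these segments, and let $F$ be uniform. Almost surely $D_n=n$, $\Delta_n=n+1$ and $k_n=1$, so $D=1$ while $V=K=0$.

## REFERENCES

[1] ADAMS, T. M. and NOBEL, A. B. (2010). Uniform approximation of Vapnik–Chervonenkis classes. arXiv:1010.4515.

[2] CHERVONENKIS, A. YA. (2012). On some properties of classes of events for which the conditions for the uniform convergence of the relative frequencies to probabilities fail to hold. *Izv. Math.* **76** 1271–1285.

[3] DEVROYE, L., GYÖRFI, L. and LUGOSI, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer, New York.

[4] DUDLEY, R. M. (1999). *Uniform Central Limit Theorems.* Cambridge University Press.

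[5] DURST, M. and DUDLEY, R. M. (1980). Empirical processes, Vapnik–Chervonenkis classes and Poisson processes. *Probab. Math. Statist.* **1** 109–115.

[6] GAENSSLER, P. and STUTE, W. (1976). On uniform convergence of measures with applications to uniform convergence of empirical distributions. *Lecture Notes in Math.* **566** 45–56. Springer, Berlin.

[7] GINÉ, E. and ZINN, J. (1984). Some limit theorems for empirical processes. *Ann. Probability* **12** 929–989.

[8] KATZNELSON, Y. and WEISS, B. (1982). A simple proof of some ergodic theorems. *Israel J. Math.* **42** 291–296.

[9] KINGMAN, J. F. C. (1968). The ergodic theory of subadditive stochastic processes. *J. Roy. Statist. Soc. Ser. B* **30** 499–510.

[10] SAUER, N. (1972). On the density of families of sets. *J. Combin. Theory Ser. A* **13** 145–147.

[11] STEELE, J. M. (1978). Empirical discrepancies and subadditive processes. *Ann. Probability* **6** 118–127.

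[12] STEELE, J. M. (1989). Kingman's subadditive ergodic theorem. *Ann. Inst. H. Poincaré Probab. Statist.* **25** 93–98.

[13] TALAGRAND, M. (1987). The Glivenko–Cantelli problem. *Ann. Probability* **15** 837–870.

[14] VAN HANDEL, R. (2010). The universal Glivenko–Cantelli property. arXiv:1009.4434.

[15] VAPNIK, V. N. and CHERVONENKIS, A. YA. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16** 264–280.
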